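# Leaky Instruments with Unrestricted Main Effects: When Can Nonlinear Causal Effects Be Bounded?

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument that acts directly on the outcome is often salvaged by capping its direct effect. We determine when this cap is unnecessary. We study a finite-valued instrument, a continuous treatment that is monotone in a scalar disturbance, and an unknown dose–response curve that enters the outcome additively. The instrument's main effect on the outcome is unrestricted. Only its interaction with the treatment disturbance is bounded, by $\tau$ in $L_2$; the linear leaky IV model has $\tau=0$.

Under an analyticity condition on the first stage, we prove an exact criterion. All smooth, compactly supported policy contrasts have finite sharp bounds if and only if the treatment distributions have no common crossing point and no monotone transformation makes the first stage additive. In that case the bounds have width $O(\tau)$ with no smoothness assumption on the curve, and the main effect is itself determined to within $O(\tau)$. Under Lipschitz and variance bounds, we construct honest intervals of length $O_P(\tau+n^{-1/2})$. Finally, under explicit generic conditions on a smooth coordinatewise first stage, one three-valued instrument bounds the joint nonlinear effect of any number of treatments.

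## 1 Introduction

Instrumental variable (IV) methods assume that the instrument reaches the outcome only through the treatment. Watson et al. (2024) weaken this assumption in the linear model
$$X=\beta\cdot Z+\epsilon_x,\qquad Y=\theta X+\gamma\cdot Z+\epsilon_y .$$
They cap a norm of the direct effect $\gamma$ and derive sharp bounds on $\theta$. They leave open nonlinear systems and multidimensional treatments. They also point out that the true size of $\gamma$ is unidentifiable, so a cap that is too low can produce narrow, wrong bounds.

We show that these problems are connected through the first-stage equation. If the instrument only shifts the treatment, then adding a linear function to the dose–response curve can be offset exactly by changing $\gamma$. The same ambiguity arises if the instrument shifts some monotone transformation of the treatment. A second ambiguity arises if the instrument never moves anyone across a certain dose, since a jump in the curve at that dose is then invisible.

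Our main result (Thm. 1) is that, for a scalar treatment with a monotone and suitably analytic first stage, there are no other obstructions. When both are absent, a finite-valued instrument separates an arbitrary square-integrable curve from an arbitrary main effect. The separation is stable. If the direct effect also varies with the treatment disturbance, by at most $\tau$ in $L_2$, smooth policy contrasts move by $O(\tau)$. Resolving finer features of the curve costs only a logarithmic factor, and this factor is sometimes necessary.

The criterion can be easy to check. If the treatment is Gaussian within each of three genotypes, it holds exactly when the three pairs (mean, standard deviation) are not collinear. The argument also applies to several treatments. Under explicit generic conditions on a coordinatewise first stage, three instrument values suffice in every dimension (Thm. 2).

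Sect. 2 defines the model, Sect. 3 states the results, and Sect. 4 gives examples. Sect. 5 covers earlier work, Sect. 6 discusses limitations, and Sect. 7 concludes. Proofs are in Appx. A.

## 2 Problem Setup

**Notation.** The instrument $Z$ takes values in $[K]=\{1,\dots,K\}$ with probabilities $\pi_z>0$. It may encode several discrete instruments. Until Sect. 3.2, the treatment $X$ lies in an open interval $\mathcal X$. Given $Z=z$, it has a continuous density $p_z>0$ on $\mathcal X$, distribution function $F_z$, and quantile function $h_z$. We write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm and $\operatorname{Lip}$ for the Lipschitz constant.

**The nonlinear leaky IV setting.** Data follow
$$X=h_Z(V),\qquad Y=f(X)+G(Z,U),\qquad Z\perp\!\!\!\perp (U,V). \tag{1}$$
The rank $V=F_Z(X)$ is uniform. The latent $U$ has any dimension and any dependence on $V$. We assume only that $Y$ and $f(X)$ are square integrable.

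Unmarked norms and inner products refer to the law of $(Z,V)$. Let
$$\Pi m=m-\mathbb E[m\mid Z]-\mathbb E[m\mid V]+\mathbb Em$$
be the orthogonal projection onto interactions. Decompose
$$\mathbb E[G(Z,U)\mid Z=z,V=v]=\gamma_z+q(v)+\delta(z,v),\qquad \Pi\delta=\delta .$$
Here $\gamma$ is the *main effect* of the instrument, $q$ describes confounding, and $\delta$ is the *interaction leakage*. We leave $\gamma$ and $q$ unrestricted and assume
$$\|\delta\|\le\tau. \tag{2}$$
If $G(Z,U)=\gamma_Z+\epsilon_y$ with $\epsilon_y$ a function of $U$, as in the linear model, then (2) holds with $\tau=0$.

**Targets.** A *contrast* is a function $w$ with $\int w=0$ and $\int w^2/p<\infty$, where $p$ is the density of $X$. Our target is $\theta_w=\int wf$. If $w$ is a difference of two densities, $\theta_w$ is the average effect of switching between the corresponding dosing policies. Main effects are also covered, since
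$$\gamma_z-\gamma_1=\mathbb E[Y\mid Z=z]-\mathbb E[Y\mid Z=1]-\theta_{p_z-p_1}.$$

**First stages.** The *rank map* $T_z=h_z\circ F_1$ sends a unit's dose in arm 1 to its dose in arm $z$. We use three properties.

- The first stage has a *common crossing* if $F_1(x_0)=\dots=F_K(x_0)$ for some $x_0\in\mathcal X$. Equivalently, all rank maps fix $x_0$.
- It is *additive* if $\varphi(X)=\beta_Z+\epsilon_x$ with $\epsilon_x\perp\!\!\!\perp Z$, for some increasing $C^1$ diffeomorphism $\varphi:\mathcal X\to\mathbb R$.
- It is *tame* if, after an increasing $C^\infty$ change of coordinate from $\mathcal X$ to $(0,1)$, every rank map extends real-analytically to $[0,1)$ with positive derivative.

Densities on $(0,1)$ that are analytic and positive on $[0,1)$ give a tame first stage. So does every location–scale family on $\mathbb R$ with a continuous positive noise density. Its rank maps are affine, and the coordinate $x=-\cot(\pi t)$ works.

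## 3 Theory

### 3.1 Scalar Treatments

Define
$$Bf=\Pi[f(X)],\qquad \alpha=\Pi\,\mathbb E[Y\mid Z,V],\qquad \check\tau=\inf_f\|\alpha-Bf\|,$$
and the *amplification* of a contrast,
$$A(w)=\sup\Big\{\int wf:\ \|Bf\|\le1\Big\}\in[0,\infty].$$
All of these are functions of the observed distribution. A standard Hilbert space argument gives the form of the bounds.

**Lemma 1** (*Sharp bounds*). A curve $f$ is compatible with the observed distribution, (1) and (2) if and only if $\|\alpha-Bf\|\le\tau$.

If $A(w)<\infty$, there is a unique $\psi$ in the closure of the range of $B$ such that $\int wf=\langle\psi,Bf\rangle$ for all $f$. Whenever a compatible curve exists, the sharp bounds on $\theta_w$ are
$$\mathbb E[\psi(Z,V)Y]\ \pm\ A(w)\sqrt{\tau^2-\check\tau^2}.$$
If $A(w)=\infty$ and $\tau>\check\tau$, every real value of $\theta_w$ is compatible.

The substantive question is when $A(w)$ is finite. For compactly supported Lipschitz $w$, put
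$$\Lambda(w)=\|w\|_2\log\big(e+\operatorname{Lip}(w)/\|w\|_2\big),\qquad \Lambda(0)=0 .$$

**Theorem 1** (*Criterion for finite bounds*). For a scalar treatment with a tame first stage, the following are equivalent.

- **(a)** The first stage has no common crossing and is not additive.
- **(b)** The first stage has no common crossing, and some two rank maps do not commute.
- **(c)** $A(w)<\infty$ for every smooth, compactly supported contrast.
- **(d)** $A(p_z-p_1)<\infty$ for all $z$, and for each compact $S\subset\mathcal X$ there is $C_S<\infty$ such that
$$A(w)\le C_S\,\Lambda(w)$$
for all Lipschitz contrasts supported in $S$.

If the first stage is additive, then $A(w)=\infty$ for every contrast between two distinct, compactly supported, stochastically ordered policies.

Under (a) with $\tau=0$, the curve is therefore identified almost everywhere up to a constant, and so is the main effect. A binary instrument never satisfies (b).

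The proof of (b)⇒(d) has two steps. Near the end of the dose range, noncommuting rank maps generate approximate translations and an approximate dilation. These let us cut a contrast into small pieces and stretch every piece over one common interval, where the pieces nearly cancel. All pieces incur the same total main effect, so it cancels too. Repeating the operation gives a convergent series.

The logarithmic estimate also controls the curve itself.

**Corollary 1.1** (*Dose–response curves*). Suppose (d) holds and $\tau>0$. For each compact $S\subset\mathcal X$ there is $C_S$ such that any two compatible $L$-Lipschitz curves satisfy
$$\min_{a\in\mathbb R}\|f-\tilde f-a\|_{L_2(S)}\le C_S\,\tau\log(e+L/\tau).$$

### 3.2 Vector Treatments

Now let $\mathcal X=(0,1)^d$ and $X_l=h_{Z,l}(V_l)$ for $l\in[d]$. The ranks $V=(V_1,\dots,V_d)$ may be dependent, with a continuous positive density on $(0,1)^d$. Each $X_l$ has, given $Z=z$, a density that is smooth and positive on $[0,1]$. The curve $f$ may contain arbitrary interactions among the treatments.

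Rank maps act coordinatewise, and Lemma 1 is unchanged. For $K\ge3$, let $c=T_3^{-1}T_2^{-1}T_3T_2$, with coordinates $c_l$. Consider these conditions.

- **(G1)** No coordinate has a common crossing.
- **(G2)** The $2d$ endpoint slopes $T_{2,l}'(0),T_{2,l}'(1)$ differ from each other and from 1.
- **(G3)** For each $l$, both $c_l''$ and $c_l'''-\tfrac32(c_l'')^2$ are nonzero at 0 and at 1.

**Theorem 2** (*Any number of treatments*). In this setting, for every $d\ge1$ and $K\ge3$, conditions (G1)–(G3) imply statement (d) of Thm. 1 and the conclusion of Corollary 1.1. They hold on an open dense set of marginal first stages in the $C^\infty$ topology.

For comparison, the usual moment conditions for a valid three-valued instrument identify at most two slope coefficients.

### 3.3 Inference

Return to a scalar treatment, and let the first stage be unknown. We observe $n_z=n\pi_z$ independent units in arm $z$. Sort each arm by dose. For $v\in((i-1)/n_z,i/n_z]$, let $\hat h(z,v)$ and $\hat Y(z,v)$ be the dose and outcome of the $i$th unit.

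Fix a compactly supported Lipschitz contrast $w$, constants $L,\sigma$, and a level $\eta\in(0,1)$. For $\psi$ in the range of $\Pi$, define
$$b(\psi)=\sup_{\operatorname{Lip}(u)\le1}\Big|\langle\psi,u\circ\hat h\rangle-\int wu\Big|,$$
$$r(\psi)=L\,b(\psi)+\frac{\|\psi\|}{\sqrt\eta}\Big(\tau+\frac{\sigma+L\sqrt{K/6}}{\sqrt n}\Big).$$
The criterion $r$ is convex and does not involve outcomes. Let $\hat\psi$ be the first element of a fixed countable dense set with $r(\hat\psi)\le\inf r+1/n$.

**Theorem 3** (*Coverage and length*). Assume (1) and (2), that $f$ and $q$ are $L$-Lipschitz, and that $\operatorname{Var}(Y\mid Z,X)\le\sigma^2$. For every first stage in Sect. 2 and every main effect, the interval
$$\langle\hat\psi,\hat Y\rangle\pm r(\hat\psi)$$
covers $\theta_w$ with probability at least $1-\eta$. For a fixed tame first stage satisfying (a), its length is $O_P(\tau+n^{-1/2})$.

Coverage does not require the analyst to verify (a).

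## 4 Examples

These examples are analytic; we report no simulations.

**Location–scale models.** Let $X=\mu_Z+\sigma_Z\epsilon_x$ on $\mathbb R$. The conditions of Thm. 1 hold exactly when the points $(\mu_z,\sigma_z)$ are not collinear.

To see this, note that collinearity means that either $\sigma_z$ or some $\mu_z+t\sigma_z$ is constant in $z$. The first case is additive, and the second is equivalent to a common crossing. Conversely, commuting increasing affine maps are all translations or share a fixed point.

**The logarithm is needed.** Take Gaussian arms with $(\mu_z,\sigma_z)=(0,1),(1,1),(0,2)$, so that $T_2x=x+1$ and $T_3x=2x$. Let
$$f_m(x)=\sum_{j=0}^m\sin(\pi j/m)\cos(2^{j+1}\pi x).$$
Then $f_m\circ T_2=f_m$. On $[0,1]$, orthogonality shows that $f_m$ has norm of order $\sqrt m$, while $f_m\circ T_3-f_m$ has norm $O(m^{-1/2})$. Periodicity gives $\|Bf_m\|=O(m^{-1/2})$.

The curves $2^{-m}f_m$ are uniformly Lipschitz. When $\alpha=0$, they are compatible at budgets $\tau_m\asymp2^{-m}m^{-1/2}$, as is the zero curve. Their distance from the constants is of order $\tau_m\log(1/\tau_m)$, matching Corollary 1.1.

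**Smoothness cannot replace tameness.** On $\mathbb R$, let $T_2x=x+1$. Let $T_3$ be a nonidentity smooth diffeomorphism that fixes every point outside $(0,1/2)$. Then (b) holds, but $f=\mathbb 1\{x\bmod1>1/2\}$ has $Bf=0$, so (c) fails.

**Treatments must respond differently.** If two coordinates have the same rank maps, then $f=\mathbb 1\{x_1<x_2\}$ has $Bf=0$. Thm. 2 therefore needs some condition, such as (G2), that distinguishes coordinates.

## 5 Related Work

One line of work bounds violations of exclusion. Conley et al. (2012) and Watson et al. (2024) treat linear models, and Lee (2026) adds robustness to weak instruments. Penn et al. (2025) allow a known finite basis for $f$, with no more terms than instruments. Diegert et al. (2026) study sensitivity without first-stage monotonicity. These methods restrict the violation itself, whereas we leave its main effect free.

Deaner (2019) shows that nonparametric IV regression can be arbitrarily sensitive to small violations. He characterizes robust functionals by the range condition of Severini and Tripathi (2012). Lemma 1 adapts that argument and the closed form of Watson et al. (2024). Our contribution is to decide when the range condition holds. The interval in Thm. 3 follows the bias-aware approach of Donoho (1994) and Armstrong and Kolesár (2018).

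Conditioning on treatment ranks is the control function method (Newey et al., 1999; Imbens and Newey, 2009). The closest identification results are those of Torgovitsky (2015) and D'Haultfœuille and Février (2015). They identify continuous structural functions, including nonseparable ones, from valid discrete instruments. The latter paper introduced the group generated by rank maps into this problem and distinguished free from nonfree actions. Gunsilius (2023) treats multivariate models. D'Haultfœuille et al. (2024) use ranks at which the instrument is locally irrelevant to test exclusion, and relax it in random coefficient and single index models.

Those arguments rely on continuity, often at particular ranks. They do not give bounds that are linear in an $L_2$ violation, or root-$n$ intervals for a nonparametric curve. To our knowledge, Thm. 1 is the first necessary and sufficient condition on the first stage for such stability.

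Heteroskedasticity is a known substitute for exclusion when the treatment effect is parametric (Klein and Vella, 2010; Lewbel, 2012; Tchetgen Tchetgen et al., 2021). Our location–scale example is a nonparametric counterpart.

The proofs borrow two ideas from dynamics. Approximating flows by compositions near a fixed point goes back to Nakai (1994) and Loray and Rebelo (2003). Summing iterates of a transfer operator is a classical device associated with Gordin (1969).

## 6 Discussion

The results use the rank structure in (1), additivity of the outcome in $f$, and a common support across arms. The interaction budget remains an assumption, since the data only bound it from below.

Finite amplification need not be small. Our constants are not explicit, and they may be very large for nearly additive first stages or many treatments. The interval of Thm. 3 reports the precision available in a given sample.

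For vector treatments we prove a sufficient condition only, and our inference result covers only scalar treatments. An exact criterion in higher dimensions remains open.

## 7 Conclusion

For a scalar treatment with a tame first stage, additivity and common crossings are the only obstacles to bounding smooth policy contrasts with an unrestricted main effect. The linear leaky IV model is additive, which is why it needs a cap on the direct effect. When both obstacles are absent, the data determine the main effect and these contrasts up to errors proportional to the interaction leakage.

## A Proofs

### A.1 Proof of Lemma 1

Applying $\Pi$ to $\mathbb E[Y\mid Z,V]$ gives $\delta=\alpha-Bf$, which proves necessity. Conversely, suppose $\|\alpha-Bf\|\le\tau$. Take $U=(V,R)$ with $R$ an independent uniform variable. Let $G(z,U)$ be the $R$-quantile of $Y-f(X)$ given $Z=z$ and $V$. This model reproduces the observed law and satisfies (2).

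Suppose $A(w)<\infty$. Then $Bf\mapsto\int wf$ is a well-defined functional of norm $A(w)$, and the Riesz theorem gives $\psi$. Let $\alpha_0$ be the projection of $\alpha$ onto the closure of the range of $B$. Then
$$\|\alpha-Bf\|^2=\check\tau^2+\|Bf-\alpha_0\|^2,\qquad \int wf=\mathbb E[\psi Y]+\langle\psi,Bf-\alpha_0\rangle .$$
Cauchy–Schwarz gives the bounds. They are sharp because the range is dense in its closure.

Suppose $A(w)=\infty$ and $\tau>\check\tau$. Pick $f_0$ with $\|\alpha-Bf_0\|<\tau$. Adding curves $f$ with small $\|Bf\|$ preserves compatibility and changes $\theta_w$ by any desired amount. ∎

### A.2 A Stability Inequality

Throughout this subsection, the $T_z$ act on $(0,1)^d$ coordinatewise by increasing smooth diffeomorphisms. A *word* is a finite composition of $T_2^{\pm1},\dots,T_K^{\pm1}$. It is *balanced* if the exponents of each generator sum to zero. Commutators and their conjugates are balanced.

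Take any locally square-integrable $f$ and any reals $\kappa_2,\dots,\kappa_K$, and set
$$N=\sum_{z\ge2}\|f\circ T_z-f-\kappa_z\|_{L_2(S')}.$$
The compact set $S'\subset(0,1)^d$ and the constants $C$ will be enlarged finitely many times. They never depend on $f$ or $\kappa$.

For a word $g$, let $\kappa(g)$ be the signed sum of the $\kappa_z$ over its letters. Telescoping and changing variables gives, for each fixed word $g$ and compact $S$,
$$\|f\circ g-f-\kappa(g)\|_{L_2(S)}\le CN. \tag{3}$$

Call an open set *good* if each of its compact subsets $S$ admits $S'$ and $C$ such that
$$\Big|\int wf\Big|\le CN\Lambda(w) \tag{4}$$
for all $f$, $\kappa$, and Lipschitz contrasts $w$ supported in $S$.

The function $(t,L)\mapsto t\log(e+L/t)$ is homogeneous and increasing in both arguments. Hence (4) is preserved by smooth changes of coordinates, with $w$ transforming as a density. By (3) and $\int w=0$, the image of a good set under a word is good.

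Suppose now that each coordinate of each $T_z$ extends smoothly to 0 with positive derivative. A word has *$k$-th coefficient* $b\in\mathbb R^d$, for $k\ge1$, if its coordinates are
$$x+b_lx^{k+1}+O(x^{k+2}).$$

We work in rescaled coordinates $\xi=x/\varepsilon\in(0,\infty)^d$. All maps and vector fields below act coordinatewise. Call a map *approximable* if, on each compact box in its domain, it is the $C^2$ limit as $\varepsilon\to0$ of $\xi\mapsto\varepsilon^{-1}g_\varepsilon(\varepsilon\xi)$ for some words $g_\varepsilon$. A smooth vector field is approximable if all its time-$t$ maps are. Write $E_{l,k}=\xi_l^{k+1}\partial/\partial\xi_l$.

**Lemma 2** (*Flows from words*).

1. Approximable fields form a Lie algebra, closed under locally uniform convergence of all derivatives. The same holds if only balanced words are allowed.
2. If a word has $k$-th coefficient $b$, then $\sum_lb_lE_{l,k}$ is approximable by its powers.
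3. If $E_{l,j}$ and $E_{l,k}$ are approximable and $1\le j<k$, then so is the dilation field $E_{l,0}$.

*Proof.* Approximable maps are closed under composition and local $C^2$ limits. We also use the convergence of Euler's method. If $\phi_h=\mathrm{id}+hv+o(h)$ locally in $C^2$, with $v$ smooth, then $\phi_h^{\lfloor t/h\rfloor}$ converges locally in $C^2$ to the time-$t$ map of $v$. Convergence of derivatives follows by applying the usual statement to the induced maps on 2-jets.

Apply this to the composition of two time-$h$ flows, and to the commutator of two time-$\sqrt h$ flows. This gives closure under sums and brackets. Scalar multiples only rescale time, and limits are covered by continuous dependence of flows on the field. This proves part 1.

The rescaled word in part 2 equals $\mathrm{id}+\varepsilon^k\sum_lb_lE_{l,k}+O(\varepsilon^{k+1})$ locally in $C^2$. Apply Euler's method with $h=\varepsilon^k$, using the inverse word for negative times.

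For part 3, the identity $[E_{l,j},E_{l,m}]=(m-j)E_{l,m+j}$ shows that $E_{l,k+nj}$ is approximable for all $n\ge0$. So is $P(\xi_l^j)E_{l,k}$ for every polynomial $P$. On compact subsets of $(0,\infty)$, the functions $P(\xi_l^j)$ approximate $\xi_l^{-k}$ with all derivatives. ∎

**Lemma 3** (*A good corner*). Suppose that, for some $k\ge1$:

- **(H1)** the $k$-th coefficients of balanced words span $\mathbb R^d$;
- **(H2)** the map $\xi\mapsto M^{1/k}\xi$ is approximable for arbitrarily large $M$.

Then every point of $(0,1)^d$ sufficiently close to the origin has a good neighborhood.

*Proof.* **Step 1: nearly affine branches.** Use coordinates $u_l=\xi_l^{-k}-3$, and let $Q=[-1,1]^d$. By (H1) and Lemma 2, translations in $u$ are approximable by balanced words.

Fix a large $M$ allowed by (H2). For $i\in\mathbb Z^d$ with $\|i\|_\infty\le M+1$, consider
$$s_i^0(u)=(u+i)/M .$$
This is the map in (H2), which divides each $u_l+3$ by $M$, followed by a translation with positive entries. For small $\varepsilon$, there are therefore words $s_i$ as close to $s_i^0$ in $C^2(Q)$ as we wish. We use the same dilation word for all $i$ and balanced words for the translations. Thus $\kappa(s_i)$ does not depend on $i$.

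**Step 2: a transfer operator.** Choose a smooth $\rho\ge0$, compactly supported in the interior of $Q$, with $\sum_{i\in\mathbb Z^d}\rho(u-i)=1$. Put $\rho_i(u)=\rho(Mu-i)$. With the indices of Step 1, these sum to one on $Q$. For close enough approximations, $\rho_i$ is supported in the interior of $s_i(Q)$.

For $w$ vanishing outside $Q$, define on $Q$
$$J_i=(\rho_i\circ s_i)\det Ds_i,\qquad \mathcal Lw=\sum_iJ_i\,(w\circ s_i),$$
and extend both by zero. Changing variables gives $\int\mathcal Lw=\int w$ and
$$\int wf=\sum_i\int J_i\,(w\circ s_i)(f\circ s_i).$$
Apply (3) to each $s_i$. If $\int w=0$, the common constant $\kappa(s_i)$ contributes nothing, so
$$\Big|\int wf-\int(\mathcal Lw)f\Big|\le CN\|w\|_2. \tag{5}$$

**Step 3: contraction.** Let $w$ be supported in $Q$, with $\int w=0$ and $\operatorname{Lip}(w)=1$. Write
$$\mathcal Lw=\sum_iJ_i\big[w\circ s_i-w(i/M)\big]+\sum_i\big(J_i-M^{-d}\rho\big)w(i/M)+\rho\,M^{-d}\sum_iw(i/M).$$
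As $s_i\to s_i^0$ in $C^2$, we have $J_i\to M^{-d}\rho$ in $C^1$.

In the first sum there are $O(M^d)$ terms. Each bracket has supremum and Lipschitz constant $O(1/M)$ on $Q$, so the sum has Lipschitz constant $O(1/M)$. The third term is $\rho$ times a Riemann sum for $\int w=0$, so it obeys the same bound. These implied constants depend only on $d$ and $\rho$. For fixed $M$, the second term tends to zero in $C^1$, uniformly in $w$.

Choosing $M$ large and then $\varepsilon$ small, we obtain
$$\operatorname{Lip}(\mathcal Lw)\le\tfrac12\operatorname{Lip}(w)\qquad\text{whenever }\int w=0. \tag{6}$$

**Step 4: summation.** Let $J=\sum_iJ_i$. The function $\mathcal LJ-J$ is Lipschitz with integral zero. By (6), the functions
$$\mathcal L^nJ=J+\sum_{j<n}\mathcal L^j(\mathcal LJ-J)$$
are uniformly bounded. Since $\mathcal L$ is positive and $\mathcal L\mathbb 1_Q\le J$, its powers are uniformly bounded on $L_\infty(Q)$. They are contractions on $L_1(Q)$. By interpolation they are uniformly bounded on $L_2(Q)$.

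A Lipschitz contrast supported in $Q$ therefore satisfies
$$\|\mathcal L^nw\|_2\le C\min\{\|w\|_2,\,2^{-n}\operatorname{Lip}(w)\}.$$
Thus $\sum_n\|\mathcal L^nw\|_2\le C\Lambda(w)$ and $\int(\mathcal L^nw)f\to0$. Summing (5) along the iterates proves (4). The interior of $Q$ is good.

**Step 5: reaching $Q$.** Use the unscaled coordinates $y_l=x_l^{-k}$. A word with $k$-th coefficient $b$ acts as $y\mapsto y-kb+o(1)$ as $\min_ly_l\to\infty$. Coefficients add under composition, so by (H1) the vectors $-kb$ form a group spanning $\mathbb R^d$.

There are therefore $R<\infty$ and finitely many words whose vectors come within $R$ of every point in the ball of radius $R+2$. Choose $y_0$ so that their $o(1)$ errors are at most 1 whenever $\min_ly_l\ge y_0-R-1$.

Take two points in the convex region $\{\min_ly_l\ge y_0\}$. Join them by a segment, with waypoints at most 1 apart. From within $R+1$ of one waypoint, one of our words leads to within $R+1$ of the next. Hence some word takes the first point to within $R+1$ of the second.

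In these coordinates, $Q=[2\varepsilon^{-k},4\varepsilon^{-k}]^d$. The constants $R,y_0$ do not depend on $\varepsilon$. We may thus assume that the center of $Q$ lies in the region and that $\varepsilon^{-k}>R+1$. Every point of the region is then sent into the interior of $Q$ by a word, and so has a good neighborhood. ∎

**Lemma 4** (*Gluing*). If every point of $(0,1)^d$ has a good neighborhood, then $(0,1)^d$ is good and $|\kappa_z|\le CN$ for all $z$. Statement (d) of Thm. 1 follows.

*Proof.* Cover a compact box $S$ by finitely many good open boxes $O_j$ that meet $S$. Take a smooth partition of unity $\chi_j$ on $S$, and smooth functions $\zeta_j$ of integral one, all compactly supported in the respective $O_j$. With $m_j=\int\chi_jw$, a contrast supported in $S$ splits as
$$w=\sum_j(\chi_jw-m_j\zeta_j)+\sum_jm_j(\zeta_j-\zeta_1).$$
Each term of the first sum is a contrast in a good set, with $\Lambda$ at most $C\Lambda(w)$. Each $\zeta_j-\zeta_1$ is a fixed finite sum of smooth contrasts in good sets, obtained along a chain of overlapping boxes. Since $|m_j|\le C\|w\|_2$, (4) holds on $S$.

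Next let $w$ be the pushforward of the density $\zeta_1$ under $T_z$, minus $\zeta_1$. Then
$$\int wf=\int\zeta_1(f\circ T_z-f)=\kappa_z+O(N),$$
so (4) gives $|\kappa_z|\le CN$.

Finally, for square-integrable $f(X)$, choose $\kappa_z=\int(p_z-p_1)f$. Then
$$f(h_z(v))-f(h_1(v))-\kappa_z=Bf(z,v)-Bf(1,v).$$
The density $p_1$ is bounded below on $S'$, so $N\le C\|Bf\|$. Both claims in (d) follow. ∎

### A.3 Proof of Thm. 1

We use the coordinate supplied by tameness.

**(a)⇒(b).** Suppose all rank maps commute. There is no common crossing, so some rank map $T$ is not the identity. By analyticity its fixed points in $[0,1)$ are isolated. If it had a positive fixed point, it would have a smallest one. Every increasing diffeomorphism commuting with $T$ would fix that point, giving a common crossing. Hence $T$ has no fixed point in $(0,1)$.

We invoke the Szekeres–Kopell theorem (Navas, 2011, Sect. 4.1). An increasing $C^2$ diffeomorphism of $[0,1)$ with no interior fixed point is the time-one map of a $C^1$ vector field with no interior zero. Every increasing $C^1$ diffeomorphism of $[0,1)$ that commutes with it belongs to this flow.

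Call the field $v$ and put $\varphi(x)=\int_{1/2}^x dt/|v(t)|$. Then $\varphi\circ T_z=\varphi+\beta_z$ for constants $\beta_z$. Since $\varphi\circ T=\varphi\pm1$, the map $\varphi$ is onto $\mathbb R$. Thus $\varphi(X)=\beta_Z+\varphi(h_1(V))$, contradicting (a).

**(b)⇒(d).** Let $c$ be the commutator of two noncommuting rank maps. It is balanced and analytic, has $c'(0)=1$, and is not the identity. It therefore has a nonzero $k$-th coefficient for some $k$, which is (H1).

If some $T_z'(0)\ne1$, powers of $T_z$ give (H2). Otherwise, one of the two noncommuting maps has a nonzero $j$-th coefficient for some $j\ge1$. Conjugation by a map with derivative one at 0 preserves that coefficient, so it cancels in the commutator and $k>j$. Lemma 2 then gives the dilation flow, and hence (H2).

The infimum of any orbit is fixed by all rank maps, so it equals 0. Every orbit therefore enters the region of Lemma 3. Every point has a good neighborhood, and Lemma 4 gives (d).

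**(d)⇒(c).** This is immediate.

**(c)⇒(a).** At a common crossing $x_0$, take $f=\mathbb 1\{x>x_0\}$. Then $f(X)$ is a function of $V$, so $Bf=0$. Any contrast that moves net mass across $x_0$ has infinite amplification.

Suppose instead that $\varphi(X)=\beta_Z+\epsilon_x$. Then $\epsilon_x$ is a function of $V$. Let $t_R$ denote truncation to $[-R,R]$, and put $f_R=t_R\circ\varphi$. The variable
$$f_R(X)-\beta_Z-t_R(\epsilon_x)$$
is bounded by $2\max_z|\beta_z|$ and tends to zero almost surely. Its image under $\Pi$ is $Bf_R$, so $\|Bf_R\|\to0$.

For compactly supported $w$, we have $\int wf_R=\int w\varphi$ for large $R$. Thus $A(w)=\infty$ whenever $\int w\varphi\ne0$. Since $\varphi$ is strictly increasing, this includes every contrast between distinct, compactly supported, stochastically ordered policies. So (c) fails, and the last claim of the theorem also follows. ∎

### A.4 Proof of Corollary 1.1

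Let $\Delta=f-\tilde f$, so that $\|B\Delta\|\le2\tau$. Choose a smooth, compactly supported cutoff $0\le\chi\le1$ equal to one on $S$. Subtract a constant from $\Delta$ so that $w=\chi^2\Delta$ has integral zero. Then $\operatorname{Lip}(w)\le CL$ and $\|w\|_2\le t:=\|\chi\Delta\|_2$. By (d),
$$t^2=\int w\Delta\le C\tau\,t\log(e+CL/t).$$
Either $t\le\tau$, or this gives $t\le C\tau\log(e+CL/\tau)$. The argument applies in every dimension. ∎

### A.5 Proof of Thm. 2

Fix a corner of the cube and reflect coordinates so that it is the origin. Conditions (G2) and (G3) are preserved.

Write a map tangent to the identity as
$$x+bx^2+(b'+b^2)x^3+O(x^4).$$
Substituting Taylor series gives three rules.

- The pair $(b,b')$ adds under composition.
- If $T'(0)=a$, the conjugation $g\mapsto T^{-1}gT$ sends $(b,b')$ to $(ab,a^2b')$. It multiplies any $k$-th coefficient by $a^k$.
- Maps with pairs $(b,b')$ and $(\bar b,\bar b')$ have commutator $x\pm(b\bar b'-\bar bb')x^4+O(x^5)$, with the sign fixed by the order of the factors.

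Put $a_l=T_{2,l}'(0)$, and let $(b_l,b_l')$ be the pair of $c_l$. Since $b_l=c_l''(0)/2$ and $6b_l'=c_l'''(0)-\tfrac32c_l''(0)^2$, both entries are nonzero by (G3).

The balanced words $T_2^{-j}cT_2^j$, for $0\le j<d$, have first coefficients $(a_l^jb_l)_l$. By (G2) and the Vandermonde determinant, these span $\mathbb R^d$. This proves (H1) with $k=1$ and makes each $E_{l,1}$ approximable.

The commutator of $c$ and $T_2^{-1}cT_2$ has third coefficient $\pm(b_lb_l'a_l(a_l-1))_l$, with no zero entry. Its conjugates by powers of $T_2$ have third coefficients spanning $\mathbb R^d$, because the $a_l^3$ are distinct. Hence each $E_{l,3}$ is approximable. Lemma 2 gives each $E_{l,0}$, and therefore (H2). Lemma 3 thus applies at every corner.

Every orbit closure in $[0,1]^d$ contains a corner. To see this, take a point of the closure with as many boundary coordinates as possible. If its $l$th coordinate were interior, (G1) would give words driving that coordinate to 0. Boundary coordinates stay fixed, so a subsequential limit would have more of them, a contradiction. Every interior point therefore has a good neighborhood. Lemma 4 and Appx. A.4 give the conclusions.

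It remains to show genericity. Conditions (G2) and (G3) require finitely many rational functions of endpoint derivatives to be nonzero. These derivatives can be perturbed independently, so it suffices that none of the functions vanishes identically. This is clear for (G2). For (G3), take $T_2x=ax$ near the endpoint and $T_3$ tangent to the identity with pair $(b,b')$. Then $c$ has pair $((a-1)b,(a^2-1)b')$.

Condition (G1) holds if, for each $l$, the smooth planar curve
$$x\mapsto\frac{\big(F_{2,l}(x)-F_{1,l}(x),\ F_{3,l}(x)-F_{1,l}(x)\big)}{x(1-x)},\qquad x\in[0,1],$$
avoids the origin. This is an open condition. It is dense because the curve has zero area, and adding small multiples of $x(1-x)$ to $F_{2,l}$ and $F_{3,l}$ translates it. ∎

### A.6 Proof of Thm. 3

**Coverage.** Let $\hat v(z,v)=F_z(\hat h(z,v))$, and let $\hat e$ be the step function of the residuals $Y-\mathbb E[Y\mid Z,X]$. Then
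$$\hat Y=f\circ\hat h+\gamma+q\circ\hat v+\delta(\cdot,\hat v)+\hat e .$$
Since $\hat\psi$ is orthogonal to $\gamma_z+q(v)$,
$$|\langle\hat\psi,\hat Y\rangle-\theta_w|\le Lb(\hat\psi)+\|\hat\psi\|\big(L\|\hat v-v\|+\|\delta(\cdot,\hat v)\|\big)+|\langle\hat\psi,\hat e\rangle| .$$

The empirical quantile function of $m$ uniform variables has expected squared $L_2$ error $1/(6m)$. Hence $\mathbb E\|\hat v-v\|^2=K/(6n)$. Also $\mathbb E\|\delta(\cdot,\hat v)\|^2=\|\delta\|^2\le\tau^2$.

Given the doses, $\hat\psi$ is fixed and the residuals are independent and centered. Cauchy–Schwarz on each cell bounds the conditional variance of $\langle\hat\psi,\hat e\rangle$ by $\sigma^2\|\hat\psi\|^2/n$.

The error is therefore at most $Lb(\hat\psi)+\|\hat\psi\|W$, where $W\ge0$ satisfies
$$(\mathbb EW^2)^{1/2}\le\tau+\frac{\sigma+L\sqrt{K/6}}{\sqrt n}.$$
Markov's inequality for $W^2$ gives the coverage.

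**Length.** Under (a), inequality (4) holds for all locally square-integrable $u$ and all $\kappa$. By the Riesz theorem, there are square-integrable $\psi_2,\dots,\psi_K$, supported in a compact interval $I\subset(0,1)$, such that
$$\int wu=\sum_{z\ge2}\int_I\psi_z\,(u\circ h_z-u\circ h_1-\kappa_z)$$
for all such $u$ and $\kappa$. Taking $u=0$ gives $\int\psi_z=0$.

Set $\psi^*(z,\cdot)=\psi_z/\pi_z$ for $z\ge2$ and $\psi^*(1,\cdot)=-\sum_{z\ge2}\psi_z/\pi_1$. Then $\psi^*$ lies in the range of $\Pi$, and $\int wu=\langle\psi^*,u\circ h\rangle$. Therefore
$$b(\psi^*)\le\|\psi^*\|\max_z\sup_{v\in I}|\hat h(z,v)-h_z(v)|=O_P(n^{-1/2}),$$
by the Dvoretzky–Kiefer–Wolfowitz inequality and positivity of the densities. The criterion $r$ is continuous, so $\hat\psi$ is well defined, and
$$r(\hat\psi)\le r(\psi^*)+1/n=O_P(\tau+n^{-1/2}).\qquad∎$$
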